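# Exact Worst-Case Exponential Rates for Symmetric Saturations

Claude

*Autonomous unpublished manuscript*

## Abstract

Boczar, Lessard and Recht certify exponential decay rates using weighted integral quadratic constraints, and compare their bounds for an arctangent nonlinearity with the rate of the linearized loop. We ask whether saturation can really make a stable loop slower than linear feedback. We consider strictly proper discrete-time plants and *symmetric saturations*, a class built from projections onto symmetric convex sets that contains arctan and tanh.

We find all finite impulse response multipliers of Zames–Falb form that are valid for this class. For a scalar plant repeated over arbitrarily many channels, they give the exact dimension-free worst-case rate whenever that rate is below one. For a fixed number of channels the answer is different: if the loop converges for every symmetric saturation, its worst-case rate is the worst linear rate. The two answers agree when the linear rate is at most $1/3$, and this constant is sharp. When they differ and both are below one, the best overshoot constant at any intermediate rate is exponential in the number of channels.

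## 1 Introduction

The $\rho$-IQC theory of Boczar, Lessard and Recht [1] adapts integral quadratic constraints (IQCs) [2] to prove bounds of the form $|x_k|\le c\rho^k|x_0|$. It is tested in [1] on two plants in feedback with $b\arctan$. For the first plant, the certified rate matches that of the linearization. For the second, a gap remains after six IQCs.

Those IQCs use only the slope bounds of the arctangent. This raises two questions. Which $\rho$-IQCs follow from the fact that it *saturates*? And is the linear rate the right target? Linearization describes the eventual behavior of one trajectory, whereas we want one constant $c$ for all initial states and all saturations.

We answer both questions for the symmetric saturations of Definition 1.

- Theorem 4 characterizes the valid finite impulse response (FIR) multipliers of Zames–Falb form. They need not satisfy the classical $\ell_1$ bound.
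- For a single-input single-output (SISO) plant repeated over $d$ channels, they certify exactly those $\rho<1$ that exceed the dimension-free worst-case rate (Theorem 6).
- That rate equals the linear rate whenever the latter is at most $1/3$, and no larger constant works (Theorem 7).
- For any fixed square plant, the worst-case rate either equals the linear rate or is at least one (Theorem 10).

**A special case.** Let $u_k$ be $y_k$ clipped to $[-1,1]$. If $y_k\ne u_k$, then $u_k$ is an extreme value, so
$$(y_k-u_k)(u_k\pm u_l)\ge0\qquad\text{for all }k,l .$$
These inequalities hold term by term and therefore survive any weighting in time. Clipping is also far from linear over only a bounded range of logarithmic amplitudes, which an exponentially decaying trajectory crosses in bounded time. The first observation leads to our multipliers. The second is false as stated for general sigmoids, which can bend at infinitely many scales. We replace it by a bound on the total nonlinearity over all scales.

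Section 2 defines the class. Sections 3 and 4 treat the dimension-free and fixed-dimension problems. Section 5 discusses computation, Section 6 gives examples, including the loose one of [1], and Section 7 concludes. The longer proofs are in the Appendix.

**Related work.** Causal weighted Zames–Falb multipliers appear in [1, 3], and in [4] for odd nonlinearities. Noncausal versions were developed in [5, 6, 7]. All of these cover general slope-restricted maps, or all odd ones, and our multiplier class strictly contains them. Zhang, Seiler and Carrasco [6] formulate a Kalman conjecture for rates and find numerically that noncausal multipliers nearly attain the linear rate in the loose example. Theorem 10 proves a uniform version of that conjecture for symmetric saturations, assuming stability. Section 6.2 shows that stability and oddness alone do not suffice.

Classical multipliers were applied to quadratic programs in [8], and one-sided diagonal dominance was used for clipping in [9]. Kharitenko and Scherer [10] proved that the unweighted Zames–Falb test is exact when all dimensions are allowed, although it is not exact in dimension one [11]. Theorem 6 follows their strategy of duality followed by interpolation, for a different class and for rates. Related worst-case constructions appear in [12], and decaying spirals are used for momentum methods in [13, 14]. Our interpolation steps are versions of those in [15, 16]. Theorem 7 combines the square-root construction from robust positive realness [17] with the coefficient estimate behind Bohr's radius [18].

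## 2 Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\operatorname{spr}$ for the spectral radius, and $\mathbb T_\rho$ for the circle $|z|=\rho$. Signals vanish at negative times. The space $\ell_2^\rho$ has inner product $\langle u,v\rangle_\rho=\sum_{k\ge0}\rho^{-2k}u_k^{\mathsf T}v_k$ and norm $\|\cdot\|_\rho$. The Euclidean projection onto $K$ is $P_K$.

**Definition 1.** An *elementary saturation* on $\mathbb R^d$ is a map
$$\Delta(y)=W^{\mathsf T}P_K(Wy),$$
where $W\in\mathbb R^{m\times d}$, $\|W\|\le1$, the set $K=-K\subseteq\mathbb R^m$ is nonempty, closed and convex, and $m$ is arbitrary. The class $\mathcal S_d$ of *symmetric saturations* consists of the pointwise limits of such maps.

Call $\phi:\mathbb R\to\mathbb R$ a *sigmoid* if it is odd, nondecreasing, $1$-Lipschitz, and concave on $[0,\infty)$. A sigmoid with finitely many linear pieces is a combination of clipping functions with weights $w_i^2$, where $\sum w_i^2\le1$ and infinite clipping levels are allowed. It is therefore elementary, with $W=(w_i)$ and $K$ a box. Taking limits shows that all sigmoids lie in $\mathcal S_1$.

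The class $\mathcal S_d$ also contains:

- the linear maps $0\preceq L\preceq I$;
- the layers $V^{\mathsf T}\phi(Vy)$, with $\|V\|\le1$ and a sigmoid $\phi$ applied entrywise;
- the quadratic programs $V^{\mathsf T}\arg\min_{v\in K}(\frac12v^{\mathsf T}Rv-v^{\mathsf T}Vy)$ of constrained predictive control, with $R\succ0$ and $V^{\mathsf T}R^{-1}V\preceq I$.

Members of $\mathcal S_d$ are $1$-Lipschitz and vanish at zero, so $\mathcal S_d$ is compact under locally uniform convergence. It is invariant under $\Delta\mapsto\tau\Delta$ for $\tau\in[0,1]$, and under the *rescaling* $\Delta\mapsto\lambda^{-1}\Delta(\lambda\,\cdot)$ for $\lambda>0$.

We study the loop
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,\qquad u_k=\Delta(y_k),\tag{1}$$
with real matrices and plant $G(z)=C(zI-A)^{-1}B$. Other slope bounds are absorbed into $G$. Define
$$E_k=\sup\{|x_k|:|x_0|=1,\ \Delta\in\mathcal S_d\},\qquad \rho_{\rm lin}=\max_{0\preceq L\preceq I}\operatorname{spr}(A+BLC).$$
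By continuity, elementary saturations suffice in the supremum. Rescaling gives $E_{k+l}\le E_kE_l$, so the *worst-case rate* $\rho_{\rm sat}=\lim E_k^{1/k}$ exists. It is the infimum of the $\rho$ for which $|x_k|\le c\rho^k|x_0|$ holds with $c$ independent of $k$, $x_0$ and $\Delta$.

For a SISO plant with $n$ states, we also consider its $d$-fold repetition $G\otimes I_d$, and denote the corresponding quantities by $E_k(d)$ and $\rho_d$. Padding with zeros shows that they are nondecreasing in $d$. Diagonalizing $L$ gives $\rho_{\rm lin}=\max_{\kappa\in[0,1]}\operatorname{spr}(A+\kappa BC)$ for every $d$. The *dimension-free rate* is
$$\rho_\infty=\lim_{k\to\infty}\Big(\sup_dE_k(d)\Big)^{1/k}.$$
Thus $\operatorname{spr}(A)\le\rho_{\rm lin}\le\rho_d\le\rho_\infty$.

For an elementary saturation, put
$$p(y)=P_K(Wy),\quad q(y)=Wy-p(y),\quad s(y)=(I-WW^{\mathsf T})^{1/2}p(y),\quad \chi(y)=p(y)^{\mathsf T}q(y).$$
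We call $\chi$ the *excess*. It is our measure of nonlinearity.

**Lemma 2.** For all $y,y'\in\mathbb R^d$ and $v\in K$,
$$\Delta(y)^{\mathsf T}\big(y'-\Delta(y')\big)=s(y)^{\mathsf T}s(y')+p(y)^{\mathsf T}q(y'),\qquad |v^{\mathsf T}q(y)|\le\chi(y).$$

*Proof.* The left side of the identity is $p(y)^{\mathsf T}(Wy'-WW^{\mathsf T}p(y'))$. Substitute $Wy'=p(y')+q(y')$. The inequality is the projection inequality $(v-p(y))^{\mathsf T}q(y)\le0$, applied to $\pm v$. ∎

## 3 Frequency-domain condition

A *multiplier* is a function $M(z)=1-\sum_{j\ne0}h_jz^{-j}$ with finitely many nonzero real coefficients, indexed by integers of either sign. The associated Zames–Falb $\rho$-IQC for slopes in $[0,1]$ is
$$\langle u,M(y-u)\rangle_\rho\ge0\qquad\text{for all }y\in\ell_2^\rho,\ u=\Delta(y).\tag{2}$$

**Definition 3.** A multiplier is *$\rho$-admissible* if
$$\sum_{j\ne0}\rho^{-2j}|h_j|\le1\qquad\text{and}\qquad\operatorname{Re}M\ge0\ \text{ on }\mathbb T_\rho.\tag{3}$$

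**Theorem 4 (Saturation $\rho$-IQC).** Fix $\rho\in(0,1)$, a multiplier $M$, and a bounded nonzero sigmoid $\phi$, such as $\arctan$. The following are equivalent.

(i) Every $\Delta\in\mathcal S_d$ satisfies (2), for every $d$.

(ii) The map $\tau\phi$ satisfies (2) for every $\tau\in[0,1]$.

(iii) $M$ is $\rho$-admissible.

Condition (ii) is the IQC hypothesis of the stability theorem in [1]. So (3) describes all FIR multipliers of this form that can be used there for the arctangent.

*Proof.* Assume (iii), and let $\Delta$ be elementary. With $s_k=s(y_k)$, Lemma 2 gives
$$\begin{aligned}\langle u,M(y-u)\rangle_\rho&\ge\langle s,Ms\rangle_\rho+\sum_{k\ge0}\rho^{-2k}\Big(\chi(y_k)-\sum_j|h_j|\chi(y_{k-j})\Big)\\&\ge\langle s,Ms\rangle_\rho+\Big(1-\sum_j\rho^{-2j}|h_j|\Big)\sum_{k\ge0}\rho^{-2k}\chi(y_k).\end{aligned}$$
Both terms are nonnegative, the first by Parseval's theorem. Dominated convergence extends (2) to $\mathcal S_d$. This proves (i), which clearly implies (ii).

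Assume (ii). Dividing by $\tau$ and letting $\tau\downarrow0$ gives $\langle\phi(y),My\rangle_\rho\ge0$ for every finitely supported $y$. Replace $y$ by $\epsilon y$, divide by $\epsilon^2$, and let $\epsilon\downarrow0$. Since $\phi'(0)>0$, we obtain $\langle y,My\rangle_\rho\ge0$ for all such $y$. Hence $\operatorname{Re}M\ge0$ on $\mathbb T_\rho$.

Next fix a large $l$, and take $y_l=R^2$ and $y_{l+j}=R\operatorname{sgn}h_j$ for $j\ne0$. As $R\to\infty$,
$$R^{-2}\langle\phi(y),My\rangle_\rho\to\phi(\infty)\,\rho^{-2l}\Big(1-\sum_j\rho^{-2j}|h_j|\Big).$$
This proves the other inequality in (3). ∎

**Remark 5.** The scalar multipliers of [1, 3–7] satisfy both $\sum|h_j|\le1$ and $\sum\rho^{-2j}|h_j|\le1$. By Cauchy–Schwarz they satisfy $\sum\rho^{-j}|h_j|\le1$, and hence (3). The converse fails: $M(z)=1-z/\rho$ is admissible and has $\sum|h_j|=1/\rho$.

With these multipliers, the frequency-domain test loses nothing.

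**Theorem 6 (Exact dimension-free rate).** Let $G$ be a strictly proper SISO plant with $n$ states, and let $\operatorname{spr}(A)<\rho<1$. Consider the inequality
$$\operatorname{Re}\big[M(z)(1-G(z))\big]>0\qquad\text{for all }z\in\mathbb T_\rho.\tag{4}$$

(a) If some $\rho$-admissible multiplier satisfies (4), then $\rho_\infty<\rho$.

(b) If none does, then $E_k(d)\ge\rho^k$ whenever $d\ge k+n$.

In particular, (3)–(4) is feasible if and only if $\rho>\rho_\infty$.

*Proof.* Part (a) is the homotopy argument of [1, 2], with constants independent of $d$ and $\Delta$. For (b), a separating functional supplies a trajectory, and we construct a symmetric polytope that produces it. See Appendix A.1. ∎

For sufficiently fast plants, the test reaches the linear rate regardless of the order of the plant.

**Theorem 7 (Sharp threshold).** If a strictly proper SISO plant has $\rho_{\rm lin}\le1/3$, then $\rho_\infty=\rho_{\rm lin}$. The constant cannot be increased: for $1/3<a<\sqrt2-1$, a minimal realization of
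$$H_a(z)=-\frac{4az}{(z-a)^2}$$
has $\rho_{\rm lin}=a<\rho_\infty<1$.

*Proof.* The multiplier is a truncation of the complex conjugate of $\sqrt{1-G}$. Sharpness follows from an explicit dual certificate. See Appendix A.2. ∎

## 4 Rates in fixed dimension

The slow trajectories in Theorem 6 may use a new dimension at every step. The next lemma explains why. It bounds the total excess across scales, independently of $m$, $W$ and $K$.

**Lemma 8.** Let $\Delta$ be an elementary saturation on $\mathbb R^d$, and let $\gamma\in(0,1)$. Suppose a finite or infinite sequence satisfies $|y_k|\le r_k$, where $r_k>0$ and $r_{k+1}\le\gamma r_k$. Then
$$\sum_k\frac{\chi(y_k)}{r_k^2}\le\frac{14\,d}{1-\gamma^2}.$$

*Proof.* We first bound the excess along a ray, and then compare an arbitrary point with a random ray.

The squared distance to $K$ has gradient $2(v-P_Kv)$ at $v$. Therefore
$$\frac{d}{d\lambda}\,\frac{|q(\lambda y)|^2}{\lambda^2}=\frac{2\chi(\lambda y)}{\lambda^3}.$$
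Since $0\in K$, the function being differentiated takes values in $[0,|y|^2]$. For a standard Gaussian vector $g\in\mathbb R^d$, it follows that
$$\int_0^\infty\mathbb E\chi(\lambda g)\,\frac{d\lambda}{\lambda^3}\le\frac d2.\tag{5}$$

We claim that
$$\chi(y)\le\tfrac32\,\mathbb E\chi(\lambda g)\qquad\text{whenever }\lambda\ge3|y|.\tag{6}$$
Assume $y\ne0$, and set $\xi=\sqrt{\pi/2}\,(|y|/\lambda)\operatorname{sgn}(g^{\mathsf T}y)$. Then $|\xi|\le\frac12$ and $y=\mathbb E[\xi\lambda g]$. Put $\bar p=\mathbb E[\xi p(\lambda g)]$ and $\bar q=\mathbb E[\xi q(\lambda g)]$. Symmetry and convexity give $\bar p\in\frac12K$. Lemma 2 gives $|v^{\mathsf T}\bar q|\le\frac12\mathbb E\chi(\lambda g)$ for all $v\in K$. Since $p(y)+q(y)=Wy=\bar p+\bar q$,
$$0\le|p(y)-\bar p|^2=(p(y)-\bar p)^{\mathsf T}(\bar q-q(y))\le\tfrac34\mathbb E\chi(\lambda g)-\chi(y)+\tfrac12\chi(y).$$
This is (6).

Apply (6) to $y_k$ and integrate against $\lambda^{-3}d\lambda$ over $[3r_k,3r_k/\gamma]$. These intervals have disjoint interiors, and the $k$th has mass $(1-\gamma^2)/(18r_k^2)$. Summing and using (5) gives
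$$\frac{1-\gamma^2}{18}\sum_k\frac{\chi(y_k)}{r_k^2}\le\frac{3d}4.\qquad∎$$

Over a time window with little excess, the loop behaves like a linear one.

**Lemma 9.** Let $\rho>\rho_{\rm lin}$. There exist $T\ge1$ and $\delta>0$ such that every trajectory of (1) with elementary $\Delta$ satisfies
$$\sum_{k<T}\chi(y_k)\le\delta|x_0|^2\quad\Longrightarrow\quad|x_T|\le\rho^T|x_0|.$$
For the repetitions $G\otimes I_d$ of a SISO plant, $T$ and $\delta$ can be chosen independently of $d$.

*Proof.* As the excess tends to zero, the input-output data converge to those of a linear map $0\preceq L\preceq I$. See Appendix A.3. ∎

**Theorem 10 (Exact rate in fixed dimension).** Consider (1) for any plant with $d$ inputs and $d$ outputs. If $x_k\to0$ for every $x_0$ and every $\Delta\in\mathcal S_d$, then
$$\rho_{\rm sat}=\rho_{\rm lin}<1.$$
Otherwise $\rho_{\rm sat}\ge1$. When $d=1$, the same statement holds with $\mathcal S_1$ replaced throughout by the sigmoids.

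*Proof.* If some trajectory does not tend to zero, then clearly $\rho_{\rm sat}\ge1$. So assume all trajectories tend to zero. We may also assume $C\ne0$.

*Step 1: some uniform rate.* For each pair $(\Delta,x_0)$ with $|x_0|=1$, there is a $k$ with $|x_k|<\frac12$. For fixed $k$ this is an open condition, so compactness bounds the required $k$ uniformly. Rescaling and iterating, we find $c_0\ge1$ and $\gamma\in(0,1)$ such that
$$|x_{k+l}|\le c_0\gamma^l|x_k|\tag{7}$$
on every trajectory. In particular $\rho_{\rm lin}<1$.

*Step 2: few windows have large excess.* Fix $\rho\in(\rho_{\rm lin},1)$, and take $T$ and $\delta$ from Lemma 9. For a trajectory with elementary $\Delta$, define
$$r_k=\|C\|\sup_{l\ge0}\gamma^{-l}|x_{k+l}|.$$
Then $|y_k|\le r_k\le c_0\|C\||x_k|$ and $r_{k+1}\le\gamma r_k$. Indices with $r_k=0$ can be discarded, since the state is zero from then on.

Call the window $[iT,(i+1)T)$ *bad* if its total excess exceeds $\delta|x_{iT}|^2$. Within it we have $r_k\le c_0\|C\||x_{iT}|$, so a bad window contributes more than $\delta/(c_0\|C\|)^2$ to the sum in Lemma 8. The number of bad windows is therefore at most
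$$J=\frac{14\,d\,c_0^2\|C\|^2}{\delta(1-\gamma^2)}.$$

*Step 3: the linear rate.* By Lemma 9, $\rho^{-k}|x_k|$ does not increase across a window that is not bad. By (7), it grows by a factor of at most $c_0\rho^{-T}$ across a bad window or a final incomplete one. Hence
$$|x_k|\le(c_0\rho^{-T})^{J+1}\rho^k|x_0|.\tag{8}$$
This bound passes to limits of elementary saturations. Letting $\rho\downarrow\rho_{\rm lin}$ proves the claim.

The sigmoids form a compact, rescaling-invariant class that contains the gains in $[0,1]$, and its elementary members are dense in it. The same proof therefore applies to them. ∎

The gap between $\rho_{\rm lin}$ and $\rho_\infty$ thus measures a transient whose size depends on the dimension.

**Corollary 11 (Overshoot).** Let $G$ be a strictly proper SISO plant with $n$ states, and suppose $\rho_{\rm lin}<\rho<\rho_\infty<1$. There is a constant $\alpha$ such that, for every $d\ge1$,
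$$(\rho_\infty/\rho)^{d-n}\le\sup_k\rho^{-k}E_k(d)\le\exp(\alpha d).$$

*Proof.* Since $\rho_\infty<1$, the constants in (7) can be chosen independently of $d$. So can $T$ and $\delta$, and (8) gives the upper bound. By Theorem 6(a), the test is infeasible at the rate $\rho_\infty$. Part (b) with $k=d-n$ gives the lower bound for $d\ge n$. For $d<n$, take $k=0$. ∎

## 5 Computation

Fix $\rho$ and allow coefficients $h_j$ with $|j|\le J$. The first condition in (3) is polyhedral. The second, and (4) after multiplication by $|\det(zI-A)|^2$, are positivity conditions on trigonometric polynomials whose coefficients are affine in $h$. By the Fejér–Riesz theorem they are linear matrix inequalities of size at most $J+n+1$.

If $\rho_\infty<1$, Theorem 6 shows that the infimum of the certified rates decreases to $\rho_\infty$ as $J\to\infty$. We do not give a bound on the required $J$.

In fixed dimension no search over $\rho$ is needed. Once stability is known for the class, for instance from the classical Zames–Falb test, Theorem 10 gives the rate. For a SISO plant it can be read from the root locus.

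## 6 Examples

All realizations in this section are minimal.

### 6.1 The loose bound made tight

The second example of [1] is the plant $bG_2$, where
$$G_2(z)=\frac{2z-1}{10(2z^2-z+1)}.$$
We show that $\rho_\infty=\rho_{\rm lin}=\sqrt{(10+b)/20}$ for every $0<b<10$.

Put $\eta=(10+b)/20$ and $r=\sqrt\eta$. Then
$$F:=1-bG_2=\frac{D(z)}{z^2-z/2+1/2},\qquad D(z)=z^2-(2\eta-\tfrac12)z+\eta.$$
For $\eta\in[\frac12,1]$, the roots $z_1,z_2$ of $D$ are nonreal and have modulus $\sqrt\eta$. Hence $\rho_{\rm lin}=r$.

Let $\lambda=(8\eta^2+2\eta)/(12\eta-1)$ and $N(z)=1-\lambda/z$. Comparing coefficients gives
$$(12\eta-1)\frac NF=4\eta+3-\frac{4\eta+1}z+(8\eta-4)\frac{z^2-\eta}{D(z)}.$$
The last fraction equals $\frac12\sum_i(z+z_i)/(z-z_i)$, which has positive real part for $|z|>r$. Moreover,
$$\begin{aligned}r(4\eta+3)-(4\eta+1)&=(2r-1)(2r^2-r+1)>0,\\(12\eta-1)(r-\lambda)&=r(2r-1)(1+4r-4r^2)>0.\end{aligned}$$
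Thus $0<\lambda<r$, and both $N$ and $N/F$ have positive real part for $|z|>r$.

For any $\rho\in(r,1)$, take $M(z)=1-\lambda z/\rho^2$, which equals $\overline N$ on $\mathbb T_\rho$. It is admissible, and $\operatorname{Re}(MF)=|F|^2\operatorname{Re}(N/F)>0$. Theorem 6 proves the claim. For $b<5$ we have $\lambda>\eta$, so this multiplier violates the classical $\ell_1$ bound when $\rho$ is close to $r$.

### 6.2 A rate that slope bounds cannot certify

The loop with plant $H_a$ is
$$y_{k+1}=2ay_k-a^2y_{k-1}-4a\Delta(y_k).$$
This is Polyak's heavy-ball iteration, and $a=1/3$ corresponds to condition number $4$. For this value, Theorem 7 gives $\rho_\infty=1/3$.

Now let $t=4/9$, and let $\Delta$ be the odd function that interpolates linearly between the values
$$\Delta(t^k)=t^k\Big(\frac12+(-1)^k\frac7{48}\Big),\qquad k\in\mathbb Z.$$
Its slopes are $\frac12\pm\frac{91}{240}$, which lie in $[0,1]$. Substitution shows that $y_0=1$, $y_1=-t$, $y_{k+2}=-t^2y_k$ is a trajectory. Therefore no method valid for all odd slope-restricted nonlinearities can certify a rate below $4/9$. The loop is stable for all of them by the circle criterion, since $\operatorname{Re}(1-H_{1/3})>0$ on $\mathbb T_1$.

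### 6.3 A discontinuous rate

Let $G(z)=-bz/(3z^2-2z+2)$ with $0<b\le5$. The linear closed loops have characteristic polynomials $3z^2+(\kappa b-2)z+2$, so $\rho_{\rm lin}=\sqrt{2/3}$.

For $z\in\mathbb T_1$, put $x=\operatorname{Re}z$ and $Q=|3z^2-2z+2|^2=24x^2-20x+5>0$. Then
$$Q\operatorname{Re}[(1+z)(1-G)]=(1+x)\Big[\Big(1-\frac b5\Big)Q+\frac{24b}5x^2\Big].$$
For $b<5$, this is positive except at $z=-1$, where $1-G=1-b/7>0$. So $M=1+\theta z$, with $\theta<1$ close to $1$, satisfies (3)–(4) strictly at $\rho=1$. By continuity it does so at some $\rho<1$. Theorems 6 and 10 give
$$\rho_d=\sqrt{2/3}\qquad\text{for every finite }d\text{ and every }b<5.$$
At $b=5$, the loop is $3y_{k+1}-2y_k+2y_{k-1}=-5\Delta(y_k)$. With clipping to $[-1,1]$ it has the periodic orbit $1,-3,-1,3$, a failure of the Kalman conjecture of the kind found in [19]. The worst-case rate therefore jumps from $\sqrt{2/3}$ to at least $1$. In particular, the stability hypothesis of Theorem 10 cannot be dropped.

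## 7 Conclusion

For a fixed plant, symmetric saturations can destabilize the loop, but if none does, their worst-case rate is the linear one. For a repeated SISO plant, the enlarged multiplier test computes a second quantity whenever it is below one. This is the dimension-free rate, and it can persist for at least $d-n$ steps in dimension $d$.

Symmetry of the constraint set is used in Lemma 8, and we make no claim for asymmetric constraints. Our results also do not decide stability in a given dimension when the multiplier test fails.

## A Appendix

Throughout, $F=1-G$.

### A.1 Proof of Theorem 6

**Part (a).** Let $\operatorname{Re}(MF)\ge\epsilon>0$ on $\mathbb T_\rho$, and write $\|\cdot\|_\infty$ for the maximum modulus on that circle. Fix $d$ and $\Delta\in\mathcal S_d$. For $\tau\in[0,1]$, consider
$$y=Gu+f,\qquad u=\tau\Delta(y).$$
Since $G$ is strictly proper, the solution is unique and depends causally on $f$. If $f$ and $y$ lie in $\ell_2^\rho$, then $y-u=f-Fu$ and Theorem 4 give
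$$\epsilon\|u\|_\rho^2\le\langle u,MFu\rangle_\rho\le\langle u,Mf\rangle_\rho.$$
Hence $\|y\|_\rho\le\Gamma\|f\|_\rho$, where $\Gamma=1+\|G\|_\infty\|M\|_\infty/\epsilon$.

Call $\tau$ *good* if $f\in\ell_2^\rho$ always implies $y\in\ell_2^\rho$. Zero is good. If $\tau$ is good, causality gives the gain bound $\Gamma$ on every finite horizon. A solution for $\tau'$ is a solution for $\tau$ with input $f+(\tau'-\tau)G\Delta(y)$. So if $|\tau'-\tau|\,\Gamma\|G\|_\infty\le\frac12$, the finite-horizon gains for $\tau'$ are at most $2\Gamma$, and $\tau'$ is good. After finitely many steps we reach $\tau=1$.

Take $f$ to be the free response from $x_0$. Since $\operatorname{spr}(A)<\rho$, we obtain $\|x\|_\rho\le c|x_0|$ with $c$ independent of $d$ and $\Delta$. Thus $\rho_\infty\le\rho$.

Finally, replace $h$ by $\theta h$ with $\theta<1$ close to $1$. All inequalities in (3)–(4) are then strict, so they persist for a slightly smaller $\rho$. Therefore $\rho_\infty<\rho$.

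**Part (b).** We have $B\ne0$, since otherwise $M=1$ passes the test. Let $\mathcal C$ be the convex cone generated by the functions $1\pm\rho^{2j}z^{-j}$ with $j\ne0$. Its nonzero elements are positive multiples of multipliers satisfying the first condition in (3).

By assumption, the cone
$$\{(\operatorname{Re}MF,\operatorname{Re}M):M\in\mathcal C\}\subset C(\mathbb T_\rho)^2$$
misses the open cone of pairs of strictly positive functions. The Hahn–Banach and Riesz theorems give finite nonnegative measures $\mu,\sigma$ on $\mathbb T_\rho$, not both zero, with
$$\operatorname{Re}\int MF\,d\mu+\operatorname{Re}\int M\,d\sigma\le0\qquad\text{for all }M\in\mathcal C.$$
Taking $M=1$ shows that $\mu\ne0$. Define
$$a_j=-\operatorname{Re}\int z^{-j}F\,d\mu-\operatorname{Re}\int z^{-j}\,d\sigma.$$
Testing on the generators gives $\rho^{2j}|a_j|\le a_0$ for every $j\in\mathbb Z$.

View $L^2(\mu)$ and $L^2(\sigma)$ as real Hilbert spaces with inner product $\operatorname{Re}\int\bar fg$. With entries in $L^2(\mu)$, the sequences
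$$u_k=z^k,\qquad y_k=G(z)z^k,\qquad x_k=(zI-A)^{-1}Bz^k$$
satisfy the plant equations, and $|x_k|=\rho^k|x_0|\ne0$. In $L^2(\mu)\oplus L^2(\sigma)$, put
$$p_k=(z^k,z^k),\qquad q_k=(-Fz^k,-z^k).$$
Then $p_k+q_k=(y_k,0)$. Since $\bar z=\rho^2/z$,
$$|\langle p_k,q_l\rangle|=\rho^{2k}|a_{k-l}|\le\rho^{2l}a_0=\langle p_l,q_l\rangle.\tag{9}$$

Fix $T\ge1$. Let $V$ be the real span of $u_0,\dots,u_{T-1}$ and the $n$ entries of $x_0$. It has dimension at most $T+n$, and it contains $y_k$ and the entries of $x_k$ for $k\le T$. Let $V'$ be the real span of $1,z,\dots,z^{T-1}$ in $L^2(\sigma)$. Define
$$W:V\to V\oplus V',\quad Wy=(y,0),\qquad K=\operatorname{conv}\{\pm p_0,\dots,\pm p_{T-1}\}.$$
By (9), $\langle v-p_l,q_l\rangle\le0$ for all $v\in K$ and $l<T$. Hence $P_K(Wy_l)=p_l$, and so $W^{\mathsf T}P_K(Wy_l)=u_l$.

This elementary saturation produces the trajectory up to time $T$. After rescaling and padding, we get $E_T(d)\ge\rho^T$ for all $d\ge T+n$. ∎

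### A.2 Proof of Theorem 7

**Equality of the rates.** The function $F$ is analytic for $|z|>\rho_{\rm lin}$, and $F(\infty)=1$. It omits $(-\infty,0]$ there, because $F(z)=-t\le0$ would make $z$ an eigenvalue of $A+(1+t)^{-1}BC$. Its principal square root
$$N(z)=1+\sum_{j\ge1}N_jz^{-j}$$
therefore has real coefficients and positive real part.

Carathéodory's inequality states that an analytic function on the unit disk with positive real part and value $1$ at the origin has all other Taylor coefficients bounded by $2$ in modulus. It gives $|N_j|\le2\rho_{\rm lin}^j$, so
$$\sum_{j\ge1}|N_j|\le\frac{2\rho_{\rm lin}}{1-\rho_{\rm lin}}\le1.$$

Fix $\rho\in(\rho_{\rm lin},1)$. The multipliers $M_J(z)=1+\sum_{j=1}^JN_j\rho^{-2j}z^j$ satisfy the first condition in (3), and they converge uniformly on $\mathbb T_\rho$ to $\overline N$. Both $\overline N$ and $\overline NF=|N|^2N$ have strictly positive real part. So $M_J$ satisfies (3)–(4) for large $J$. Theorem 6 now gives $\rho_\infty=\rho_{\rm lin}$.

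**Sharpness.** For $G=H_a$, the characteristic polynomials are $z^2+(4\kappa-2)az+a^2$ with $\kappa\in[0,1]$. Their roots have modulus $a$, so $\rho_{\rm lin}=a$. Also $F=(z+a)^2/(z-a)^2$. For $\rho>a$ and $\omega\in[0,\pi]$, the argument of $F(\rho e^{i\omega})$ is $-\psi(\omega)$, where $0\le\psi<\pi$ and
$$\tan\frac{\psi(\omega)}2=\frac{2a\rho\sin\omega}{\rho^2-a^2}.\tag{10}$$
Thus $M=1$ passes the test when $(1+\sqrt2)a<\rho<1$. This proves $\rho_\infty<1$.

Since $a>1/3$, we can choose $J$ and $\epsilon\in(0,\frac12)$ with $2\sum_{j=1}^Ja^j>1+\epsilon$. On $|\zeta|=1$, define
$$\nu(\zeta)=1-\sum_{j=1}^Ja^j(\zeta^j+\zeta^{-j})+\frac{\epsilon\zeta}{1+(1-\epsilon/3)\zeta}=\sum_j\nu_j\zeta^j.$$
We have $\nu_0=1$, $|\nu_j|\le a^{|j|}$ for $j<0$, and $|\nu_j|\le a+\epsilon<1$ for $j>0$. Hence $|\nu_j|\le\rho^{-j}$ for all $j$ and all $\rho\in(a,1)$. Every $\rho$-admissible $M$ therefore satisfies
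$$\frac1{2\pi}\int_{-\pi}^\pi M(\rho e^{i\omega})\nu(e^{i\omega})\,d\omega=1-\sum_{j\ne0}h_j\rho^{-j}\nu_j\ge0.\tag{11}$$

On the other hand,
$$\nu(1)<0,\qquad\nu(-1)\le1+2a-3<0,\qquad\operatorname{Im}\nu(e^{i\omega})=\frac{\epsilon\sin\omega}{|1+(1-\epsilon/3)e^{i\omega}|^2}.$$
So the argument of $-\nu(e^{i\omega})$ is $-\theta(\omega)$, where $\theta$ is smooth on $[0,\pi]$, vanishes at both ends, and lies in $(0,\pi)$ between them. Consequently $\tan(\theta/2)\le c_1\sin\omega$ for some constant $c_1$.

By (10), $\theta\le\psi$ on $[0,\pi]$ when $\rho$ is close enough to $a$. For such $\rho$ and each $\omega\in(0,\pi)$, we can write
$$-\nu(e^{i\omega})=\alpha+\beta F(\rho e^{i\omega})\qquad\text{with }\alpha\ge0,\ \beta>0.$$
If $M$ satisfied (3)–(4), the integrand in (11) would have negative real part on $(0,\pi)$, and by conjugation on $(-\pi,0)$. This contradicts (11). Theorem 6 gives $\rho_\infty\ge\rho>a$. ∎

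### A.3 Proof of Lemma 9

Choose $\rho'\in(\rho_{\rm lin},\rho)$. The resolvents of $A+BLC$ are bounded on $\mathbb T_{\rho'}$, uniformly over $0\preceq L\preceq I$. By Cauchy's formula, there is a $T$ such that
$$\|(A+BLC)^T\|<\rho^T\qquad\text{for all }0\preceq L\preceq I,\tag{12}$$
where the exponent denotes the $T$th power.

Suppose no $\delta$ works for this $T$. After rescaling, there is a sequence of trajectories with $|x_0|=1$, $|x_T|>\rho^T$, and $\sum_{k<T}\chi(y_k)\to0$. Their states, inputs and outputs up to time $T$ are bounded, so we may pass to a convergent subsequence. The limit satisfies the plant equations, with $|x_0|=1$ and $|x_T|\ge\rho^T$.

Collect the limiting data in $U=[u_0\ \cdots\ u_{T-1}]$ and $Y=[y_0\ \cdots\ y_{T-1}]$. By Lemma 2, $U^{\mathsf T}(Y-U)$ is a limit of Gram matrices. Thus $S=U^{\mathsf T}Y$ is symmetric and $S\succeq U^{\mathsf T}U$. In particular, $\ker S\subseteq\ker U$.

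Let $S^+$ be the pseudoinverse, and put $L=US^+U^{\mathsf T}\succeq0$. Then
$$LY=US^+S=U,\qquad L^2\preceq US^+SS^+U^{\mathsf T}=L.$$
So $0\preceq L\preceq I$, and the limit is a trajectory of the linear loop with gain $L$. This contradicts (12).

For $G\otimes I_d$, diagonalizing $L$ shows that one $T$ satisfies (12) for all $d$. Suppose no common $\delta$ exists, and choose the sequence above with $d$ allowed to vary. For each trajectory, the $n$ blocks of $x_0$ and the vectors $u_0,\dots,u_{T-1}$ span a subspace of dimension at most $n+T$. It contains $y_k$ and the blocks of $x_k$ for $k\le T$. Embed this subspace isometrically in $\mathbb R^{n+T}$. The embedding preserves the plant equations and all inner products, so the same argument gives a contradiction. ∎
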